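# Minimizing Integer Submodular Functions with a Known Candidate Family in Õ((n + M) log |𝓛|) Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized algorithm for minimizing a submodular function $f$ on $n$ elements when some minimizer is known to belong to a given family $\mathcal L$ of subsets. The family is arbitrary. If $f$ is integer-valued and $|f|\le M$, the algorithm finds an exact minimizer with $\widetilde O((n+M)\log|\mathcal L|)$ evaluations of $f$. For real-valued functions it achieves additive error $\varepsilon$, with $M/\varepsilon$ in place of $M$. Hence $\widetilde O(n)$ evaluations suffice for an integer-valued function with $M=O(n)$ and any family of quasi-polynomial size, such as the vertex set of a zonotope of fixed dimension. In this regime the bound is optimal up to logarithmic factors, whereas the known general bounds are quadratic. The computation between evaluations is polynomial in $n$, $M/\varepsilon$, and $|\mathcal L|$.

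## 1 Introduction

Let $V$ be a ground set of $n\ge2$ elements. We write $\chi_X$ for the characteristic vector of $X\subseteq V$, and $x(X)$ for $\langle x,\chi_X\rangle$. Let $f$ be a set function with $f(\emptyset)=0$, given by an evaluation oracle, that is submodular:
$$f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y),\qquad \forall X,Y\subseteq V.$$
We study the minimization of $f$ with two pieces of advance knowledge. One is a *candidate family* $\mathcal L\subseteq 2^V$, with $|\mathcal L|\ge2$, that contains a minimizer of $f$ over $2^V$. The other is a number $M>0$ such that
$$f(X)+f(V\setminus X)-f(V)\le M,\qquad\forall X\subseteq V. \tag{1}$$
Adding a modular function to $f$ does not affect (1). One may take $M=3\max|f|$. One may take $M=n$ if adding an element never changes $f$ by more than one, as for matroid rank functions.

The question comes from the work of Itoko and Iwata [11] on multiclass queues. They showed that the submodular function governing achievability in a preemptive M/M/1 system is minimized at one of the $O(n^2)$ lower vertices of a three-dimensional zonotope, and they examined all these vertices. Similar geometric arguments apply to many other functions (see Section 2), but the number of candidates grows exponentially with the dimension. It is natural to ask how many evaluations are really needed once the candidates are known.

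We prove that only the logarithm of their number matters. For $0<\varepsilon<M$, our algorithm finds a set $S$ with $f(S)\le\min f+\varepsilon$, with probability at least $2/3$, using
$$O\!\left(\Big(n+\frac M\varepsilon\Big)\,\log|\mathcal L|\,\log^{O(1)}\frac{nM}{\varepsilon}\right) \tag{2}$$
evaluations (Theorem 3.8). We abbreviate the last factor by writing $\widetilde O$. If $f$ is integer-valued, $M=O(n)$, and $\mathcal L$ has quasi-polynomial size, this gives an exact minimizer with $\widetilde O(n)$ evaluations. Under the same assumptions, $\Omega(n/\log n)$ evaluations can be necessary.

General submodular function minimization is solvable in strongly polynomial time [10, 12, 19], but the best published bounds on the number of evaluations are quadratic. For integer-valued functions, Lee, Sidford, and Wong [16] use $O(n^2\log(n\max|f|))$ evaluations. Jiang [13] uses $O(n^2\log n)$ for arbitrary values, and Ene and Nguyen [6] recently achieved this with polynomially many arithmetic operations. The sampling method of Axelrod, Liu, and Sidford [1], which improves on [4], uses $\widetilde O(n\max|f|^2)$ evaluations for integer-valued functions. When $\max|f|=\Theta(n)$, none of these bounds is subquadratic. Subquadratic algorithms exist for matroid intersection [3], where the two rank functions are queried separately.

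The closest earlier results concern one particular family, the sets of size at most $k$. For it, $\widetilde O(k\max|f|^2)$ evaluations suffice in the integer case [1]. Graur, Jiang, and Sidford [9] obtain $\widetilde O(n\operatorname{poly}(k))$ with no restriction on the values, using certificates specific to sparse sets. Our bound requires no structure of $\mathcal L$, but it is pseudo-polynomial in $M$. It is a bound on evaluations, and it does not improve the running time of [11] for the explicit queueing function.

The algorithm keeps a weight on each candidate and updates the weights with sampled subgradients of the Lovász extension. A sample is cheap but has magnitude $M$, so the usual analysis requires $(M/\varepsilon)^2$ samples. To avoid this, we regard two elements as close if few candidates separate them. Using random subdivisions of $V$, we decompose the difference of two subgradients into transfers between elements. The key estimate, Lemma 3.5, bounds the total of these transfers, weighted by distance, in terms of the progress made by the update. Short transfers cause little variance, and long transfers are rare enough to be sampled repeatedly.

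Several ingredients are borrowed. Sampling a difference of subgradients by binary search is from [1, 4]. Exponential weights with abstention are from [7], and the use of one exact reference gradient per phase is from [14]. Reweighting a random perturbation to obtain a lower bound on the objective is adapted from bandit convex optimization [2, 15]. The removal of outliers follows [5].

Section 2 describes candidate families and gives the lower bound. Section 3 contains the algorithm. Section 3.1 explains how to sample a transfer, and Section 3.2 proves the key estimate. Section 3.3 builds an estimator from it, and Section 3.4 completes the proof of (2).

## 2 Candidate Families

This section shows where small candidate families come from, and that a nearly linear number of evaluations is unavoidable.

### 2.1 Functions of a Few Modular Functions

Let $z\in\mathbb R^V$, let $w_i\in\mathbb R^d_+$ for $i\in V$, and put $w(X)=\sum_{i\in X}w_i$. Let $g$ be continuously differentiable on the box $[0,w(V)]$, with $g(0)=0$ and $\nabla g(p)\le\nabla g(q)$ whenever $p\le q$. The function $g(x,y)=y\,h(x)$ of [11], for smooth $h$, is an example with $d=2$.

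**Proposition 2.1** The function $f(X)=z(X)-g(w(X))$ is submodular. Its largest minimizer has the form $\{i\mid z_i\le\langle p,w_i\rangle\}$ for some $p\in\mathbb R^d$. There are at most $(n+1)^d$ such sets.

*Proof.* For $i\notin X$ we have
$$f(X\cup\{i\})-f(X)=z_i-\int_0^1\langle\nabla g(w(X)+tw_i),w_i\rangle\,dt,$$
which is nonincreasing in $X$. Let $X$ be the largest minimizer and put $p=\nabla g(w(X))$. For $i\notin X$ we obtain $0<f(X\cup\{i\})-f(X)\le z_i-\langle p,w_i\rangle$. For $i\in X$ we obtain $0\ge f(X)-f(X\setminus\{i\})\ge z_i-\langle p,w_i\rangle$. After a sufficiently small decrease of every $z_i$, the sets in question correspond to distinct cells of an arrangement of at most $n$ hyperplanes in $\mathbb R^d$. □

This family does not depend on $g$. Hence $\widetilde O(d(n+M/\varepsilon))$ evaluations suffice for additive error $\varepsilon$ even when $g$ is unknown, although there may be order $n^d$ candidates. If $g\ge0$, one may take $M=g(w(V))$.

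### 2.2 Other Families and a Lower Bound

Table 1 lists further families covered by (2). The first line follows from Sauer's lemma [18], and the others from direct counting.

Table 1: Candidate families of small logarithmic size.

| Family | Logarithm of its size |
|---|---|
| any family of VC-dimension $d$ | $O(d\log n)$ |
| sets differing from a predicted set in at most $k$ elements | $O(k\log n)$ |
| unions of at most $k$ intervals of a given ordering | $O(k\log n)$ |
| ideals of a partial order covered by $k$ chains | $O(k\log n)$ |

**Proposition 2.2** Let $\mathcal L$ consist of $\emptyset$ and the singletons. Exact minimization with success probability $2/3$ requires $\Omega(n/\log n)$ evaluations, even for modular functions with coefficients in $\{-1,0,1\}$.

*Proof.* Suppose that two players hold sets $A,B\subseteq V$ with $|A\cap B|\le1$. Deciding whether these sets meet takes $\Omega(n)$ bits of randomized communication [17]. The function $f(X)=|X|-|X\cap A|-|X\cap B|$ has the minimizer $A\cap B\in\mathcal L$, with value $-|A\cap B|$. The players can evaluate $f$ by exchanging $O(\log n)$ bits. □

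## 3 Sampling Approach

Fix a minimizer $X^*\in\mathcal L$ and put $f^*=f(X^*)$. For a linear ordering $\pi$ of $V$, define $b^\pi_i=f(P\cup\{i\})-f(P)$, where $P$ is the set of predecessors of $i$. The *slack* of $\pi$ is
$$s(\pi):=f^*-b^\pi(X^*).$$
The algorithm does not know the slack, but it will produce orderings of smaller and smaller slack.

We use the following standard facts [8]. We have $b^\pi(X)\le f(X)$ for all $X$, with equality for $X=V$. Applying this to $X$ and $V\setminus X$, and using (1), gives
$$0\le f(X)-b^\pi(X)\le M. \tag{3}$$
The Lovász extension $\hat f(x):=\max_\pi\langle b^\pi,x\rangle$ is convex on $\mathbb R^V$. The maximum is attained by every ordering that sorts $x$ in nonincreasing order. With $U_\theta=\{i\mid x_i\ge\theta\}$, every ordering $\pi$ satisfies
$$\hat f(x)-\langle b^\pi,x\rangle=\int_{-\infty}^{\infty}\big(f(U_\theta)-b^\pi(U_\theta)\big)\,d\theta. \tag{4}$$
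For $x\in[0,1]^V$ we have $\hat f(x)=\int_0^1f(U_\theta)\,d\theta$. In this case $\hat f(x)\ge f^*$, and $n$ evaluations find a level set $U_\theta$ of value at most $\hat f(x)$.

### 3.1 Exchanges of Adjacent Intervals

An *exchange* $e=(A,B)$ swaps two adjacent intervals of an ordering, where $A$ precedes $B$ before the swap. Let $P$ be the set of elements preceding $A$. Let $\Delta_e$ be the resulting change in the vector $b^\pi$, and put
$$H_e:=f(P\cup A)+f(P\cup B)-f(P\cup A\cup B)-f(P).$$
By submodularity, $\Delta_e$ is nonnegative on $B$ and nonpositive on $A$. It vanishes elsewhere, and $\Delta_e(B)=-\Delta_e(A)=H_e$.

If $H_e>0$, a *sample* of $e$ is a random vector $\chi_{\{i\}}-\chi_{\{j\}}$, where $i\in B$ and $j\in A$ are drawn independently, each with probability proportional to the absolute value of its entry in $\Delta_e$. The expectation of a sample is $\Delta_e/H_e$.

A *round* is a collection of exchanges on pairwise disjoint sets of elements. They do not affect one another's vectors $\Delta_e$. Quotients by $H_e=0$ are read as zero.

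**Lemma 3.1** Suppose that an ordering is divided into intervals and that each element has a key. All these intervals can be sorted by nonincreasing keys in $\lceil\log_2n\rceil^2$ rounds. Each exchange $(A,B)$ lies in one of the intervals, and all keys in $B$ exceed all keys in $A$.

*Proof.* Replace the distinct keys by their ranks, and process the $\lceil\log_2n\rceil$ bits from the most significant one. For each bit, every subinterval with equal higher bits must be split into its ones followed by its zeros. To do so, treat its two halves recursively in parallel. Then exchange the zeros of the first half with the ones of the second. This takes $\lceil\log_2n\rceil$ rounds per bit. □

**Lemma 3.2** Given a round, $O(\log n)$ evaluations suffice to select at most one of its exchanges so that each $e$ is selected with probability exactly $H_e/M$. Each sample of the selected exchange costs $O(\log n)$ evaluations.

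*Proof.* Let $U$ be the union of the sets $B$ over the round. For an interval $I$ with predecessor set $P$, put
$$K(I):=f(P\cup(I\cap U))+f(P\cup(I\setminus U))-f(P\cup I)-f(P)\ge0.$$
Suppose that $I$ consists of $I_1$ followed by $I_2$. For $Y\subseteq I$, submodularity gives
$$f(P\cup Y)\ge f(P\cup(Y\cap I_1))+f(P\cup I_1\cup(Y\cap I_2))-f(P\cup I_1).$$
Adding these inequalities for $Y=I\cap U$ and $Y=I\setminus U$ yields $K(I)\ge K(I_1)+K(I_2)$. Moreover, $K(V)\le M$ by (1), and $K(A\cup B)=H_e$ for $e=(A,B)$.

Build a balanced binary tree of intervals whose leaves are the sets $A\cup B$ and the remaining singletons. The latter have $K=0$. Enter the root with probability $K(V)/M$, move from a node $I$ to its child $I'$ with probability $K(I')/K(I)$, and otherwise stop. The leaf of $e$ is reached with probability $H_e/M$.

The sum of $\Delta_e$ over an initial segment of $A$ or of $B$ telescopes to four function values. Hence a sample can be drawn by binary search. □

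**Lemma 3.3** If a round changes $b^\pi$ into $b^{\pi'}$, then for every $X\subseteq V$,
$$\sum_e\frac{\Delta_e(X)^2}{H_e}\le2f(X)-b^\pi(X)-b^{\pi'}(X).$$

*Proof.* Performing only the exchanges with $\Delta_e(X)>0$ produces an ordering. Thus $\sum_e\max\{\Delta_e(X),0\}\le f(X)-b^\pi(X)$. Since $|t|=2\max\{t,0\}-t$, the right-hand side of the claim is at least $\sum_e|\Delta_e(X)|$. Finally, $|\Delta_e(X)|\le H_e$. □

### 3.2 Connecting Two Orderings

A set *separates* $i$ and $j$ if it contains exactly one of them. We need a random reweighting of the candidates that moves frequently separated elements apart. The following lemma, which does not involve $f$, is proved in the Appendix.

**Lemma 3.4** For $0<\beta\le1/2$ there is an integer $N=O((n/\beta)\log^2(n/\beta))$ with the following property. Given a positive probability distribution $\mu$ on a family of subsets of $V$, one can construct a subfamily $\mathcal A$ with $\mu(\mathcal A)\ge1-\beta$, and a random function $\psi:\mathcal A\to[-1/4,1/4]$ having the same distribution as $-\psi$, as follows. Let $\nu$ be $\mu$ conditioned on $\mathcal A$, and put
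$$\xi:=\sum_{X\in\mathcal A}\nu(X)\psi(X)\chi_X,\qquad d_{ij}:=\nu(\{X\mid X\text{ separates }i\text{ and }j\}).$$
Whenever $d_{ij}>0$, we have $d_{ij}\ge1/N$ and
$$\Pr\Big[\,|\xi_i-\xi_j|\ge\sqrt{d_{ij}/N}\,\Big]\ge1/2.$$

We keep these objects fixed in Sections 3.2 and 3.3. Write $\nu[c]$ for the average $\sum_X\nu(X)c(X)$ of a function $c$ on $\mathcal A$. Define
$$\eta:=\sum_{X\in\mathcal A}\nu(X)\chi_X,\qquad \ell(\pi):=\hat f(\eta)-\langle b^\pi,\eta\rangle,\qquad\Gamma:=\mathbb E\hat f(\eta+\xi)-\hat f(\eta).$$
Both $\ell(\pi)$ and $\Gamma$ are nonnegative, the latter because $\mathbb E\xi=0$.

Let $n_1=\lceil7\ln n\rceil$, and let $n_2$ be the least positive integer with $2^{n_2-1}\ge2n_1n_2N$. Put
$$D:=n_1n_2,\qquad a:=\frac1{2D},\qquad J:=(2D+1)\lceil\log_2n\rceil^2.$$
Both $D$ and $J$ are polylogarithmic in $n/\beta$. The *distance* between two elements is
$$\rho_{ij}:=|\eta_i-\eta_j|+a\sqrt{d_{ij}/N}.$$
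It is either zero or lies in $[a/N,2]$. For an exchange $e=(A,B)$, let $\omega_e$ be the largest distance within $A\cup B$. Then
$$|\langle\Delta_e,\eta\rangle|\le H_e\omega_e,\qquad d_{ij}\le4D^2N\omega_e^2\quad(i,j\in A\cup B). \tag{5}$$

**Lemma 3.5** For any two orderings $\sigma$ and $\pi$, one can generate, without evaluating $f$, a random sequence of $J$ rounds that transforms $\sigma$ into $\pi$ and satisfies
$$\mathbb E\sum_eH_e\omega_e\le8D\big(\ell(\sigma)+\ell(\pi)+2\Gamma\big).$$
The sum ranges over the exchanges of all the rounds.

*Proof.* We refine the trivial partition of $V$ in $D$ stages. Stage $t$ has a width $w_t$. The widths are $1,1/2,\dots,2^{1-n_2}$ in this order, each used $n_1$ times. At stage $t$, draw a fresh copy $\xi^t$ of $\xi$ and an independent uniform number $u_t\in[0,1)$. Put
$$x^t:=\eta+a\xi^t,\qquad \kappa^t_i:=\lfloor x_i^t/w_t+u_t\rfloor.$$
Sort each current cell by the keys $\kappa^t$ using Lemma 3.1, and split it into cells of equal keys. Apply this process to both $\sigma$ and $\pi$, with the same keys. The two final orderings list the same cells in the same order. One more application of Lemma 3.1, inside these cells, connects them. Reversing the rounds applied to $\pi$ gives $J$ rounds, some possibly empty, from $\sigma$ to $\pi$.

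We first bound the values $H_e$. Let $b_t$ be the vector of the ordering obtained from $\sigma$ after stage $t$, and put $L_t=\mathbb E[\hat f(\eta)-\langle b_t,\eta\rangle]$. Thus $L_0=\ell(\sigma)$. Every exchange of stage $t$ moves larger coordinates of $x^t$ ahead of smaller ones, so $\langle b_t,x^t\rangle\ge\langle b_{t-1},x^t\rangle$. Since $b_{t-1}$ is independent of $\xi^t$, taking expectations gives
$$L_t\le L_{t-1}+a\,\mathbb E\langle b_t,\xi^t\rangle.$$
On the other hand, $\langle b_t,\eta+\xi^t\rangle\le\hat f(\eta+\xi^t)$ gives $\mathbb E\langle b_t,\xi^t\rangle\le L_t+\Gamma$. Therefore $(1-a)(L_t+\Gamma)\le L_{t-1}+\Gamma$. As $(1-a)^D\ge1/2$, we obtain
$$L_t+\Gamma\le2(\ell(\sigma)+\Gamma)\qquad(0\le t\le D). \tag{6}$$

The keys are integers, so each exchange of stage $t$ satisfies $H_e\le\langle\Delta_e,\kappa^t\rangle$. Hence
$$\sum_{e\text{ in stage }t}H_e\le\hat f(\kappa^t)-\langle b_{t-1},\kappa^t\rangle.$$
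By (4), the right-hand side is the sum of $f(U)-b_{t-1}(U)$ over the level sets $U$ of $x^t$ at the thresholds $w_t(m-u_t)$, $m\in\mathbb Z$. We average over $u_t$ and use (4) again to get
$$w_t\,\mathbb E\sum_{e\text{ in stage }t}H_e\le\mathbb E\big[\hat f(x^t)-\langle b_{t-1},x^t\rangle\big]\le a\Gamma+L_{t-1},$$
where the last inequality uses convexity. The same argument applies to $\pi$. By (6), summing over both orderings and all stages yields
$$\mathbb E\sum_tw_t\sum_{e\text{ in stage }t}H_e\le2D\big(\ell(\sigma)+\ell(\pi)+2\Gamma\big). \tag{7}$$

We next bound the values $\omega_e$. For a pair with $\rho_{ij}>0$, let $w$ be the largest width not exceeding $\rho_{ij}$. It exists because $2^{1-n_2}\le a/N$. By Lemma 3.4 and the symmetry of $\xi$, we have $|x^t_i-x^t_j|\ge\rho_{ij}$ with probability at least $1/4$. At a stage of width $w$, this gives $i$ and $j$ different keys. Thus they receive equal keys at all $n_1$ stages of width $w$ with probability at most $(3/4)^{n_1}\le n^{-2}$.

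With probability at least $1/2$, this happens for no pair. In that event, every exchange of stage $t$ has $\omega_e\le2w_t$, and every exchange inside the final cells has $\omega_e=0$. The event can be checked without evaluating $f$, so we repeat the construction until it occurs. This conditioning at most doubles the expectation of the nonnegative quantity in (7), and the lemma follows. □

### 3.3 Estimating the Change of Subgradient

Set
$$\alpha:=\frac{\beta}{48DJ},\qquad\lambda:=\frac{\alpha}{8JM}.$$
Given an ordering $\sigma$, the following procedure produces an ordering $\pi$ and a function $r$ on $\mathcal A$.

1. Draw $\psi$ and the corresponding $\xi$. Let $\pi$ sort $\eta+\xi$ in nonincreasing order.
2. With fresh randomness, connect $\sigma$ to $\pi$ by Lemma 3.5.
3. For $k=1,\dots,J$, apply Lemma 3.2 to round $k$. If it selects $e$, let $y_k$ and $y'_k$ be two independent averages, each of $m_e:=1+\lfloor4D^2N\omega_e/\alpha\rfloor$ independent samples of $e$. Otherwise let $y_k=y_k'=0$.
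4. For $X\in\mathcal A$, put
$$r(X):=M\sum_{k=1}^J\Big(1+2\psi(X)+\alpha\big(2(J-k)+1\big)+\alpha y'_k(X)\Big)\,y_k(X).$$

The term $1$ in the parentheses estimates $b^\pi(X)-b^\sigma(X)$. The other terms raise the average of $r$ enough to pay for its variance, while adding little to the expectation of $r(X^*)$. The next lemma makes this precise in terms of
$$G:=\ell(\sigma)+\mathbb E\,\ell(\pi)+2\Gamma.$$

**Lemma 3.6** We always have $|r(X)|\le2JM$, and the following hold.

(i) $\mathbb E\,\nu[r-2\lambda r^2]\ge(1-\beta/2)G$.

(ii) If $X^*\in\mathcal A$, then $\mathbb E\,r(X^*)\le(1+\beta)s(\sigma)-\tfrac12\mathbb E\,s(\pi)$.

(iii) The expected number of evaluations is $O\big((J+D^3NG/(\alpha M))\log n\big)$.

*Proof.* We have $|y_k(X)|,|y_k'(X)|\le1$. The coefficient of $y_k(X)$ in Step 4 thus has absolute value at most $3/2+2\alpha J\le2$. This proves the first assertion, and it also gives
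$$r(X)^2\le4JM^2\sum_ky_k(X)^2. \tag{8}$$

Let $b_0=b^\sigma,b_1,\dots,b_J=b^\pi$ now denote the vectors after the successive rounds. Let $q_k(X)$ be the sum of $\Delta_e(X)^2/H_e$ over round $k$. Put
$$Q:=\mathbb E\sum_k\nu[q_k],\qquad\Omega:=\mathbb E\sum_eH_e\omega_e.$$
Lemma 3.5, applied conditionally on $\pi$, gives $\Omega\le8DG$.

Condition on Steps 1 and 2. The expectation of $My_k$ is $b_k-b_{k-1}$, and that of $My_k(X)y_k'(X)$ is $q_k(X)$. Hence the conditional expectation of $r(X)$ is
$$(1+2\psi(X))\big(b^\pi(X)-b^\sigma(X)\big)+\alpha\sum_{k=1}^J\big(q_k(X)+b_{k-1}(X)+b_k(X)-2b_0(X)\big). \tag{9}$$

We average (9) over $\nu$. Its first term becomes $\langle b^\pi-b^\sigma,\eta+2\xi\rangle$. The choice of $\pi$ gives
$$\langle b^\pi,\eta+2\xi\rangle=2\hat f(\eta+\xi)-\langle b^\pi,\eta\rangle,$$
so this term has expectation exactly $G$. By (5), $|\langle b_k-b_0,\eta\rangle|\le\sum_eH_e\omega_e$ for every $k$. It follows that
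$$\mathbb E\,\nu[r]\ge G+\alpha Q-2\alpha J\Omega. \tag{10}$$

Next suppose that $e$ is selected in round $k$. The square of the value of a sample on $X$ is one if $X$ separates its two elements, and zero otherwise. By (5), the variance of $y_k(X)$, averaged over $\nu$, is therefore at most $4D^2N\omega_e^2/m_e\le\alpha\omega_e$. Its mean is $\Delta_e(X)/H_e$, and $e$ is selected with probability $H_e/M$. Thus
$$M\,\mathbb E\sum_k\nu[y_k^2]\le Q+\alpha\Omega.$$
By (8), we obtain $2\lambda\,\mathbb E\,\nu[r^2]\le\alpha Q+\alpha^2\Omega$. Subtracting this from (10) leaves at least $G-3\alpha J\Omega\ge(1-\beta/2)G$. This proves (i).

For $X=X^*$, Lemma 3.3 bounds each summand in the sum over $k$ in (9) by $2s(\sigma)$. The first term of (9) is $(1+2\psi(X^*))(s(\sigma)-s(\pi))$. Now (ii) follows from $\mathbb E\psi(X^*)=0$, $1+2\psi(X^*)\ge1/2$, $s(\pi)\ge0$, and $2\alpha J\le\beta$.

Finally, the expected number of samples is
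$$2\,\mathbb E\sum_e\frac{H_e}{M}m_e\le2J+\frac{8D^2N\Omega}{\alpha M}.$$
Lemma 3.2 and $\Omega\le8DG$ give (iii). □

### 3.4 Finding a Minimizer

Call a pair $(\sigma,S)$ of an ordering and a set *$\delta$-accurate* if $s(\sigma)\le\delta$ and $f(S)\le f^*+\delta$. Given $\delta$ and such a pair, a *phase* proceeds as follows.

1. Compute $b^\sigma$ and $u:=f(S)-2\delta$. Give weight one to each member of
$$\mathcal L':=\{X\in\mathcal L\mid u\le b^\sigma(X)\le u+2\delta\}.$$
2. Repeat the following for $t=1,\dots,T$, where $T:=\lceil\ln|\mathcal L|/(\lambda\beta\delta)\rceil$. Apply Lemma 3.4 to the normalized weights on $\mathcal L'$, obtaining $\mathcal A_t$, $\nu_t$, and $\eta_t$. Run the procedure of Section 3.3, obtaining $\pi_t$ and $r_t$. Multiply the weight of each $X\in\mathcal A_t$ by $\exp(-\lambda c_t(X))$, where
$$c_t(X):=b^\sigma(X)-u+r_t(X).$$
Leave the other weights unchanged.
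3. Choose $t\in\{1,\dots,T\}$ uniformly at random. Return $\pi_t$ and a level set of $\eta_t$ of value at most $\hat f(\eta_t)$.

**Lemma 3.7** Suppose that $\beta\le1/6$, $0<\delta\le M$, and $(\sigma,S)$ is $\delta$-accurate. Then the phase returns a $(\delta/2)$-accurate pair with probability at least $1-72\beta$. Its expected number of evaluations is at most $(n+M/\delta)\log|\mathcal L|$ times a polynomial in $\log n$ and $1/\beta$.

*Proof.* Put $\tau=f^*-u$. Accuracy implies $\delta\le\tau\le2\delta$ and $X^*\in\mathcal L'$. Let $\mathbb E_t$ denote expectation conditioned on the history before iteration $t$. This history determines $\mathcal A_t$, $\nu_t$, $\eta_t$, and the value $G_t$ of $G$. Define
$$Z_t:=\langle b^\sigma,\eta_t\rangle-u+G_t.$$
By the definition of $\mathcal L'$ and the inequality $G\ge\ell(\sigma)$, respectively,
$$Z_t\ge G_t,\qquad Z_t\ge\tau+\big(\hat f(\eta_t)-f^*\big)\ge\delta. \tag{11}$$

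We first follow the total weight. We have $|\lambda c_t|\le1$, $c_t^2\le2r_t^2+8\delta^2$, and $8\lambda\delta^2\le\beta\delta$. Lemma 3.6(i) and (11) give
$$\mathbb E_t\,\nu_t[c_t-\lambda c_t^2]\ge Z_t-\tfrac\beta2G_t-\beta\delta\ge(1-\tfrac32\beta)Z_t.$$
The family $\mathcal A_t$ carries at least a fraction $1-\beta$ of the weight. We use $e^{-y}\le1-y+y^2$ for $|y|\le1$, and $\ln(1+y)\le y$. These show that the logarithm of the total weight decreases, in conditional expectation, by at least $\lambda(1-3\beta)Z_t$.

We next follow the weight of $X^*$. Let $I_t$ be the indicator of the event $X^*\in\mathcal A_t$. If $I_t=1$, Lemma 3.6(ii) gives
$$\mathbb E_t\,c_t(X^*)\le\tau+\beta\delta-\tfrac12\mathbb E_t\,s(\pi_t).$$

The weight of $X^*$ starts at one and never exceeds the total weight, which starts at no more than $|\mathcal L|$. We sum the two estimates over all iterations and divide by $\lambda T$. For the random index $t$ of Step 3, this yields
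$$(1-3\beta)\,\mathbb EZ_t\le2\beta\delta+\tau\,\mathbb EI_t-\tfrac12\mathbb E[I_t\,s(\pi_t)]. \tag{12}$$
Substituting (11), we obtain
$$\tfrac12\mathbb E[\hat f(\eta_t)-f^*]+\tau\Pr[I_t=0]+\tfrac12\mathbb E[I_t\,s(\pi_t)]\le2\beta\delta+3\beta\tau\le8\beta\delta.$$
All three terms on the left are nonnegative. Hence $\Pr[I_t=0]\le8\beta$. By Markov's inequality, each of the events $\hat f(\eta_t)-f^*>\delta/2$ and $I_t\,s(\pi_t)>\delta/2$ has probability at most $32\beta$. This proves the first assertion.

Inequalities (11) and (12) also give $\mathbb EG_t\le\mathbb EZ_t\le6\delta$. Steps 1 and 3 take $O(n)$ evaluations. By Lemma 3.6(iii), the expected number taken by Step 2 is
$$O\!\left(T\Big(J+\frac{D^3N\delta}{\alpha M}\Big)\log n\right)=O\!\left(\Big(\frac{J^2}{\alpha\beta}\cdot\frac M\delta+\frac{JD^3}{\alpha^2\beta}\cdot N\Big)\log|\mathcal L|\log n\right).$$
Since $D$, $J$, $1/\alpha$, and $N/n$ are bounded by polynomials in $\log n$ and $1/\beta$, the second assertion follows. □

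**Theorem 3.8** Let $f$ be a submodular function with $f(\emptyset)=0$ that satisfies (1). Let $\mathcal L$ be a given family of at least two sets that contains a minimizer of $f$. For $0<\varepsilon<M$, a randomized algorithm finds a set $S$ with $f(S)\le f^*+\varepsilon$, with probability at least $2/3$, within the number of evaluations in (2). In particular, if $f$ is integer-valued and $M\ge1$, it finds an exact minimizer with $\widetilde O((n+M)\log|\mathcal L|)$ evaluations.

*Proof.* Start with any ordering $\sigma$ and with $S=\{i\mid b^\sigma_i<0\}$. By (3), we have $s(\sigma)\le M$ and
$$f(S)\le b^\sigma(S)+M\le b^\sigma(X^*)+M\le f^*+M.$$
Thus the pair is $M$-accurate. Run $p=\lceil\log_2(M/\varepsilon)\rceil$ phases, with $\delta=M,M/2,\dots$ and $\beta=1/(432p)$. If $\mathcal L'$ is empty in some phase, which can happen only after a failure, stop. By Lemma 3.7, all phases succeed with probability at least $5/6$.

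The expected number of evaluations spent in phases whose predecessors all succeeded is bounded by a number $C$ of the form (2). Abort as soon as the phases have used more than $6C$ evaluations. By Markov's inequality, this lowers the success probability by at most $1/6$. For integer-valued $f$, take $\varepsilon=1/2$. □

The failure probability falls to $3^{-k}$ if we keep the best of $k$ independent runs. Apart from evaluations, the algorithm performs an expected number of real operations and random draws that is polynomial in $n$, $M/\varepsilon$, and $|\mathcal L|$.

## 4 Conclusion

For integer-valued submodular functions of linear range, any argument that confines a minimizer to quasi-polynomially many known sets yields an algorithm with a nearly linear number of evaluations. No further property of the candidates is needed.

Two questions remain open. The first is whether the term $M/\varepsilon$ in (2) can be replaced by a logarithmic factor. In our proof it originates in the normalization by $M$ in Lemma 3.2. The second is whether, for geometric families, the weights can be maintained in time polynomial in $\log|\mathcal L|$ rather than in $|\mathcal L|$.

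## References

[1] B. Axelrod, Y. P. Liu, and A. Sidford. Near-optimal approximate discrete and continuous submodular function minimization. *Proc. SODA*, 2020.

[2] S. Bubeck, Y. T. Lee, and R. Eldan. Kernel-based methods for bandit convex optimization. *Proc. STOC*, 2017.

[3] D. Chakrabarty, Y. T. Lee, A. Sidford, S. Singla, and S. C. Wong. Faster matroid intersection. *Proc. FOCS*, 2019.

[4] D. Chakrabarty, Y. T. Lee, A. Sidford, and S. C. Wong. Subquadratic submodular function minimization. *Proc. STOC*, 2017.

[5] J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. *Journal of Computer and System Sciences*, 68:335–373, 2004.

[6] A. Ene and H. L. Nguyen. A faster strongly polynomial time algorithm for submodular function minimization. arXiv:2610.25403, 2026.

[7] Y. Freund, R. E. Schapire, Y. Singer, and M. K. Warmuth. Using and combining predictors that specialize. *Proc. STOC*, 1997.

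[8] S. Fujishige. *Submodular Functions and Optimization*, second edition. Elsevier, 2005.

[9] A. Graur, H. Jiang, and A. Sidford. Sparse submodular function minimization. *Proc. FOCS*, 2023.

[10] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer-Verlag, 1988.

[11] T. Itoko and S. Iwata. Computational geometric approach to submodular function minimization for multiclass queueing systems. Technical Report METR 2005–29, University of Tokyo, 2005.

[12] S. Iwata, L. Fleischer, and S. Fujishige. A combinatorial strongly polynomial algorithm for minimizing submodular functions. *Journal of the ACM*, 48:761–777, 2001.

[13] H. Jiang. Minimizing convex functions with rational minimizers. *Journal of the ACM*, 70, 2023.

[14] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *Proc. NIPS*, 2013.

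[15] T. Lattimore and A. György. A second-order method for stochastic bandit convex optimisation. *Proc. COLT*, 2023.

[16] Y. T. Lee, A. Sidford, and S. C. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. *Proc. FOCS*, 2015.

[17] A. A. Razborov. On the distributional complexity of disjointness. *Theoretical Computer Science*, 106:385–390, 1992.

[18] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, A*, 13:145–147, 1972.

[19] A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *Journal of Combinatorial Theory, B*, 80:346–355, 2000.

## Appendix

We prove Lemma 3.4. Put
$$\gamma:=\Big(\frac{\beta}{8n}\Big)^2,\qquad N_0:=\frac n\beta\ln\Big(1+\frac1\gamma\Big),\qquad N_1:=256N_0\ln N_0,\qquad N:=\lceil24N_1\rceil.$$
Then $N_0>27$. Also $\gamma N_0\le1/8$, because $\ln(1+t^2)\le t$ for $t\ge0$.

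For a subfamily $\mathcal A$, define the matrices
$$R_0:=\sum_{X\in\mathcal A}\mu(X)\chi_X\chi_X^\top,\qquad R:=R_0+\gamma I.$$
Start with the whole family. While some $X\in\mathcal A$ has $\chi_X^\top R^{-1}\chi_X>N_0$, remove it. A removal multiplies $\det R$ by
$$1-\mu(X)\chi_X^\top R^{-1}\chi_X\le e^{-\mu(X)N_0}.$$
Initially $\det R\le(1+\gamma)^n$ by Hadamard's inequality, and always $\det R\ge\gamma^n$. The removed mass is therefore at most $n\ln(1+1/\gamma)/N_0=\beta$. From now on, $\mathcal A$, $R_0$, and $R$ refer to the final family.

Let $\zeta$ be a centered Gaussian vector with covariance $R^{-1}/N_1$. Let $\psi(X)$ be the point of $[-1/4,1/4]$ nearest to $\zeta(X)$. Then $\psi$ and $-\psi$ have the same distribution.

Fix $i,j$ with $d_{ij}>0$. Put $v=\chi_{\{i\}}-\chi_{\{j\}}$ and $z=v^\top R_0v=\mu(\mathcal A)d_{ij}$. Some $X\in\mathcal A$ separates $i$ and $j$. The Cauchy–Schwarz inequality gives
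$$1=\langle v,\chi_X\rangle^2\le(v^\top Rv)(\chi_X^\top R^{-1}\chi_X)\le(z+2\gamma)N_0.$$
Hence $d_{ij}\ge z\ge3/(4N_0)\ge6\gamma$. In particular, $d_{ij}\ge1/N$.

Without the truncation in $\psi$, the vector $\xi$ would equal $\xi':=R_0\zeta/\mu(\mathcal A)$. Let $\varsigma$ be the standard deviation of the Gaussian variable $\langle v,\xi'\rangle$. Since $t^2/(t+\gamma)\ge t-\gamma$ for $t\ge0$, we have $R_0R^{-1}R_0\succeq R_0-\gamma I$. Thus
$$\varsigma^2\ge\frac{z-2\gamma}{N_1\,\mu(\mathcal A)^2}\ge\frac{2d_{ij}}{3N_1}\ge\frac1{2N_0N_1}.$$

For $X\in\mathcal A$, the variance of $\zeta(X)$ is at most $N_0/N_1$. The Gaussian tail bound gives $\Pr[|\zeta(X)|>1/4]\le2N_0^{-8}$. By the Cauchy–Schwarz inequality,
$$\mathbb E|\zeta(X)-\psi(X)|\le\sqrt{2N_0/N_1}\;N_0^{-4}\le2N_0^{-3}\varsigma.$$
Averaging over $\nu$ shows that $\mathbb E|\langle v,\xi-\xi'\rangle|\le2N_0^{-3}\varsigma$. So $|\langle v,\xi-\xi'\rangle|>\varsigma/4$ has probability less than $0.01$. On the other hand, $|\langle v,\xi'\rangle|\ge\varsigma/2$ has probability greater than $0.6$. With probability at least $1/2$, we therefore have
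$$|\xi_i-\xi_j|\ge\frac\varsigma4\ge\sqrt{\frac{d_{ij}}{24N_1}}\ge\sqrt{\frac{d_{ij}}N}.$$
This proves the lemma. □
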